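\documentclass[acmsmall,nonacm]{acmart}
\newtheorem*{remark}{Remark}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Heavy Traffic Limits for Probe-Based Load Balancers]{Sharp Heavy Traffic Limits for Probe-Based Load Balancers with FCFS Servers and Non-Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a dispatcher which does not see job sizes and learns about its first-come-first-served servers only by probing them, at an average rate $\delta$ per server. Using the cavity method, Hellemans, Kielanski and Van Houdt found that at load $\lambda$ the hyperscalable push policy has a maximum queue length of at most $\lceil \lambda/((1-\lambda)\delta)\rceil$ for all phase-type job sizes. We prove that, in the large-scale limit and as $\lambda$ tends to one, this bound can be improved by a factor $2e$ and by no more.

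There are hyperexponential job sizes, depending on $\lambda$ and $\delta$, for which every probing policy has a \emph{mean response time} of at least $(1-o(1))/(2e(1-\lambda)\delta)$. Conversely, we construct a policy whose \emph{maximum queue length} is at most $(1+o(1))/(2e(1-\lambda)\delta)$ for every job size distribution with mean one. It rejects a fraction of the jobs that is exponentially small in the number of servers, which the lower bound allows for. We also find the optimal growth rate, including its constant, for job sizes with bounded variance and for each fixed phase-type distribution. The proofs do not rely on the cavity method.
\end{abstract}

\maketitle

\section{Introduction}
A dispatcher in a large cluster needs information about its servers to keep their queues short, and every status message has a cost. The SQ($d$) policy \cite{mitz,vved} spends $d$ probes on each job. The hyperscalable push policy of \cite{vdb19} can work with far fewer. It probes each server at an arbitrary rate $\delta$ and sends jobs to the server with the lowest estimated queue length. For exponential job sizes, this policy and the water filling policy of \cite{ying} have a bounded maximum queue length in the large-scale limit.

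In \cite{hkv}, Hellemans, Kielanski and Van Houdt use the cavity method to compute this maximum for phase-type (PH) job sizes. For both policies it grows like $\log(1/(1-\lambda))$ when the distribution is fixed and the load $\lambda$ tends to one. Its worst case over all PH distributions is
\begin{equation}\label{eq:hkv}
\left\lceil \frac{\lambda}{(1-\lambda)\delta}\right\rceil .
\end{equation}
For a pull policy, in which idle servers initiate the messages, they obtain $\lceil\lambda/\delta\rceil$ for every PH distribution. The gap is of order $1/(1-\lambda)$. It is natural to suspect that the push policy is to blame, as it probes at Poisson times and ignores what earlier answers say about the job in service. We show that the gap is inherent to probing, and that the best probing policy gains exactly a factor $2e$ on \eqref{eq:hkv} in heavy traffic.

The closest earlier result on arbitrary probing policies is due to van der Boor, Borst and van Leeuwaarden \cite{vdb21}. For exponential job sizes, they determine the largest throughput of a dispatcher-driven policy that admits a job only if it can guarantee a given queue limit. We borrow three ideas from their optimal scheme: servers alternate between being open and closed, an open server is treated as if it were paused, and the resulting system is a closed product-form network. Our probing schedule and its analysis for general job sizes are new. Our lower bounds need a different argument, as they concern the mean response time and allow the dispatcher to assign jobs without any guarantee.

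The lower bound in \cite{gtz} is of another kind: it shows that the delay cannot vanish for symmetric policies with limited memory and a limited message rate. Policies whose probes also return the attained service time are studied in \cite{ast}, and our lower bounds apply to them. Index policies for partially observed queues with Poisson service are derived in \cite{cm}. Finally, two of our arguments have counterparts in the theory of inspection schedules, namely the square root law of \cite{keller} and the randomized schedules of \cite{diamond}.

Section \ref{sec:model} defines the model and Section \ref{sec:main} summarizes the results. Section \ref{sec:lower} contains the main lower bound and Section \ref{sec:burst} the matching policy. The heavy traffic limits are derived in Section \ref{sec:critical}, and Section \ref{sec:concl} lists some open questions.

\section{Model Description}\label{sec:model}
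There are $N$ servers, which are initially empty. Each works at rate one, in first-come-first-served (FCFS) order, whenever it has a job. Jobs arrive at a dispatcher according to a Poisson process with rate $\lambda N$, where $0<\lambda<1$, and are immediately assigned or rejected. The $n$-th job assigned to server $i$ has size $Z_{i,n}$. These sizes are independent copies of a random variable $Z>0$ with $E[Z]=1$, and are independent of the arrivals and of the random seed of the dispatcher. We write $F_k(x)$ for the probability that $k$ jobs have a total size of at most $x$, with $F_0=1$.

The dispatcher may probe any server at any time. The answer is the list of all completion times at that server so far, which determines its queue length and the age of its job in service. The dispatcher receives no other information about the servers. A \emph{probing policy} is any measurable rule which chooses the assignments, rejections and probes from the past arrivals, the earlier answers and the seed, with finitely many actions in bounded time. There is no restriction on its memory.

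Let $\theta_H$ and $\delta_H$ be the expected numbers of completions and of probes in $[0,H]$, divided by $NH$. Let $q_H$ be the expected queue length (including the job in service), averaged over the servers and over $[0,H]$. The \emph{probe rate} is $\limsup_{H\to\infty}\delta_H$. The throughput, the mean queue length and (in line with Little's law) the mean response time are defined as
\[
\theta=\liminf_{H\to\infty}\theta_H,\qquad E[Q]=\limsup_{H\to\infty}q_H,\qquad E[R]=E[Q]/\theta .
\]

Given $\lambda$ and $\delta>0$, a sequence of policies, one for each $N$, is \emph{admissible} for $Z$ if the probe rates are at most $\delta$ and $\theta\to\lambda$ as $N\to\infty$. A vanishing fraction of the jobs may thus be rejected, which is unavoidable under a strict queue limit. For a class $\cZ$ of distributions with mean one we study two quantities.
\begin{itemize}
\item Let $R^*(Z)$ be the infimum of $\liminf_{N\to\infty}E[R]$ over the sequences that are admissible for $Z$, and let $R^*(\cZ)=\sup_{Z\in\cZ}R^*(Z)$. Here the policy may depend on $Z$ and the queues may be arbitrarily long.
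\item Let $m^*(\cZ)$ be the smallest integer $m$ for which a single sequence of policies is admissible for all $Z\in\cZ$ and never lets a queue length exceed $m$.
\end{itemize}

\begin{lemma}\label{lem:work}
Suppose that some jobs are marked, that the pairs (mark, size) are i.i.d., and that the marked jobs offer a fraction $w$ of the work. Under any probing policy, the expected fraction of $[0,H]$ spent on marked jobs, averaged over the servers, is $w\theta_H+o(1)$ as $H\to\infty$.
\end{lemma}
\begin{proof}
Fix a server, omit its index, and let $n_H-1$ be its number of completions in $[0,H]$. The event $\{n_H\ge n\}$ does not depend on the jobs $n,n+1,\dots$ of this server. By Wald's identity, the expected marked work among its first $n_H$ jobs is $wE[n_H]$. This work differs by at most $Z_{n_H}$ from the time spent on marked jobs. For all $x$ we have $E[Z_{n_H}]\le x+E[n_H]\,E[Z;Z>x]$, and $E[n_H]\le\lambda NH+1$. Hence $E[Z_{n_H}]=o(H)$.
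\end{proof}

Marking all jobs shows that the servers are busy for a fraction $\theta_H+o(1)$ of the time. It follows that $E[Q]\ge\theta$, and that $E[Q]\le m\lambda$ under a queue limit $m$. Therefore
\begin{equation}\label{eq:Rm}
1\le R^*(\cZ)\le m^*(\cZ).
\end{equation}
We prove all lower bounds for $R^*$ and all upper bounds for $m^*$.

\section{Main Results}\label{sec:main}
For real $r\ge1$ define
\begin{equation}\label{eq:kappa}
\kappa(r)=\max_{0\le p\le1}p(1-p)^{r-1}=\frac1r\left(1-\frac1r\right)^{r-1},
\end{equation}
with $\kappa(1)=1$. Note that $r\kappa(r)$ decreases to $1/e$.

Let $\cZ$ be any class which contains the hyperexponential distributions of order $2$ with mean one. Examples are the classes of all PH distributions and of all distributions with mean one. For fixed $\delta$ and $\lambda\to1^-$, Theorem \ref{th:all} states that
\[
R^*(\cZ)\sim m^*(\cZ)\sim\frac{1}{2e(1-\lambda)\delta}.
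\]
The theorem also covers small queue limits. The probe rate needed to maintain a limit $m$ for all $Z\in\cZ$ is asymptotically
\[
\frac{\kappa(m)}{2(1-\lambda)},
\]
uniformly in $m\ge1$. According to \eqref{eq:hkv}, the push policy needs a rate of $\lambda/(m(1-\lambda))$. The best possible saving in heavy traffic is thus a factor $2$ for $m=1$, $4$ for $m=2$ and $9/2$ for $m=3$, and it increases to $2e$. These limits follow from explicit bounds which hold for every $N$ and $\lambda$ (Theorems \ref{th:lower} and \ref{th:upper}).

Theorem \ref{th:classes} treats smaller classes, again for fixed $\delta$ and $\lambda\to1^-$.
\begin{itemize}
\item If $\cZ$ consists of the distributions (or the PH distributions) with a squared coefficient of variation (SCV) of at most $v>0$, then
\[
R^*(\cZ)\sim m^*(\cZ)\sim\frac{\log(1/(1-\lambda))}{\log(1+1/v)}.
\]
\item If $\cZ$ consists of one PH distribution, with $P[Z\le t]$ of order $t^d$ as $t\to0^+$, then
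\[
R^*(\cZ)\sim m^*(\cZ)\sim\frac{\log(1/(1-\lambda))}{d\,\log\log(1/(1-\lambda))}.
\]
\end{itemize}
The logarithmic growth found in \cite{hkv} for a fixed PH distribution can therefore be improved by a factor of order $\log\log(1/(1-\lambda))$, and by no more. For exponential job sizes, the last limit for $m^*$ can also be deduced from \cite{vdb21}.

\section{Lower bound for arbitrary probing policies}\label{sec:lower}
For $p,f\in(0,1)$, let $Z(p,f)$ be the following hyperexponential distribution with mean one. With probability $p$ a job is \emph{long} and its size is exponential with rate $\mu=p/(1-f)$. Otherwise it is \emph{short} and its size is exponential with mean $f/(1-p)$. The short jobs offer a fraction $f$ of the work. We denote the class of these distributions by $\cH$.

If $f$ is small and a long job completes with only short jobs behind it, the server runs out of work almost at once. The dispatcher cannot see this coming. The next theorem bounds the capacity that is lost before it reacts.

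\begin{theorem}\label{th:lower}
Let the job sizes be distributed as $Z(p,f)$. For every $N$, a probing policy with probe rate at most $\delta$ and throughput $\theta>0$ satisfies
\begin{equation}\label{eq:lower}
2(\delta+2p\lambda)(1-u)\ \ge\ p\,u^2(1-p)^{E[R]/(1-f)-1},\qquad\text{where }u=(1-f)\theta .
\end{equation}
\end{theorem}
\begin{proof}
Fix a horizon $H$ and a server, with queue length $Q(t)$. Call the server \emph{free} when it is not serving a long job. Set $\gamma(t)=0$ when it is free and $\gamma(t)=\mu(1-p)^{Q(t)-1}$ otherwise. Let $b_n\le\infty$ be the time at which its $n$-th job enters service, and let $c_n=b_n+Z_n$. If job $n$ is long, let $X_n$ be the amount of time in $[0,H]$ between $c_n$ and the start of the next long job. Otherwise let $X_n=0$. The free time in $[0,H]$ is at least $\sum_nX_n$.

We first bound $E[X_n]$. Let $\mathcal F_n$ be generated by the arrivals, the seed, the jobs of all other servers and the first $n-1$ jobs of this server. Define the \emph{frozen system} by running the same policy with $Z_n$ replaced by $\infty$. Its actions and $b_n$ are $\mathcal F_n$-measurable. The real and the frozen system take the same actions up to the first probe of this server at or after time $c_n$, because all earlier answers agree.

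For $b_n\le t<H$, let $A(t)$ be the number of jobs assigned to the server during $[0,t]$ in the frozen system. Let $t+D_n(t)$ be the first time after $t$ at which the frozen system probes the server or assigns it a long job, or $H$ if that is earlier. Note that $D_n(t)$ depends only on $\mathcal F_n$ and on the types of the jobs with an index larger than $A(t)$.

As $Z_n$ has a density and is independent of $\mathcal F_n$, the frozen system almost surely does not probe at time $c_n$. Suppose that job $n$ is long, that $c_n<H$ and that the jobs $n+1,\dots,A(c_n)$ are short. Then the real server holds no long job during $[c_n,c_n+D_n(c_n))$, so $X_n\ge D_n(c_n)$. Integrating over the type and size of job $n$, and then over the types of the jobs $n+1,\dots,A(t)$, yields
\begin{align}
E[X_n]&\ge E\left[\int_{b_n\wedge H}^{H}p\mu e^{-\mu(t-b_n)}(1-p)^{A(t)-n}D_n(t)\,dt\right]\nonumber\\
&=E\left[\mathbf 1\{\text{job $n$ is long}\}\int_{b_n\wedge H}^{c_n\wedge H}\gamma(t)D_n(t)\,dt\right].\label{eq:Xn}
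\end{align}
For the equality, observe that $pe^{-\mu(t-b_n)}$ is the probability that job $n$ is long and $c_n>t$, given $\mathcal F_n$ and the types of all later jobs. On that event $Q(t)=A(t)-n+1$.

Next, cut the service interval of each long job, restricted to $[0,H]$, at the times at which the server is probed or is assigned a long job. On a resulting piece $[t_1,t_2)$ of job $n$ we have $D_n(t)\ge t_2-t$. No job departs during a piece, so $\gamma$ is nonincreasing on it. Hence
\begin{equation}\label{eq:piece}
\int_{t_1}^{t_2}\gamma(t)D_n(t)\,dt\ \ge\ \int_{t_1}^{t_2}\!\!\int_t^{t_2}\sqrt{\gamma(t)\gamma(t')}\,dt'\,dt\ =\ \frac12\left(\int_{t_1}^{t_2}\sqrt{\gamma(t)}\,dt\right)^2 .
\end{equation}
Each piece begins with a probe, the assignment of a long job or the start of a long job. Whether job $n$ is assigned by time $H$ does not depend on its type. The expected number of pieces over all servers is therefore at most $NH(\delta_H+2p\lambda)$.

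Let $\Gamma$ be the average of $E[\sqrt{\gamma(t)}]$ over the servers and over $[0,H]$, and let $1-u_H$ be the same average of the probability of being free. We sum \eqref{eq:Xn} over all jobs and servers, insert \eqref{eq:piece}, and apply the Cauchy--Schwarz inequality to the expected sum over the pieces. This gives
\[
1-u_H\ \ge\ \frac{\Gamma^2}{2(\delta_H+2p\lambda)} .
\]
The average queue length over the time spent on long jobs is at most $q_H/u_H$. As $q\mapsto(1-p)^{(q-1)/2}$ is convex and decreasing, Jensen's inequality shows that
\[
\Gamma^2\ \ge\ \mu\,u_H^2(1-p)^{q_H/u_H-1}.
\]
Lemma \ref{lem:work} gives $\liminf_H u_H=u$. Letting $H\to\infty$ and using $\mu\ge p$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
If $R^*(\cH)\le r<\infty$, then
\begin{equation}\label{eq:deltalow}
\delta\ \ge\ \frac{\lambda^2\kappa(r)}{2(1-\lambda)}-\frac{2\lambda}{r}.
\end{equation}
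In particular, for all $\lambda$ and $\delta$,
\begin{equation}\label{eq:Rlow}
R^*(\cH)\ \ge\ \frac{\lambda^2}{2e(1-\lambda)\delta}-\frac{2\lambda}{\delta}.
\end{equation}
\end{corollary}
\begin{proof}
For each $p$ and $f$ there are policies with probe rate at most $\delta$ along which $\theta\to\lambda$ and $\limsup E[R]\le r$. We pass to this limit in \eqref{eq:lower} and let $f\to0^+$, to obtain
\[
2(\delta+2p\lambda)(1-\lambda)\ge\lambda^2p(1-p)^{r-1}.
\]
Letting $p\to1/r$ gives \eqref{eq:deltalow}. If $R^*(\cH)$ is finite, \eqref{eq:Rlow} follows by taking $r=R^*(\cH)$ and using $\kappa(r)\ge1/(er)$.
\end{proof}

We add two comments.
\begin{enumerate}
\item The proof only uses that the arrivals are independent of the job sizes and that $\lambda NH$ jobs are expected in $[0,H]$. It therefore applies to batch arrivals, and in particular to water filling.
\item The distributions that make \eqref{eq:hkv} tight in \cite[Section 4.3]{hkv} are $Z(\varepsilon,\varepsilon)$ with $\varepsilon\to0^+$. In that limit \eqref{eq:lower} says nothing. Against an adaptive dispatcher we keep $p$ at $1/r$, so that a typical queue contains about one long pending job.
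\end{enumerate}

\section{The burst policy}\label{sec:burst}
The policy in this section sends a burst of closely spaced probes to a server that has just been found empty. It then returns to periodic probing, with a random phase. Informally, the random phase accounts for the factor $2$ and the burst for the factor $e$. The parameters are the queue limit $m\ge1$, a period $\tau>0$ and two integers $L\ge3$ and $M\ge m$. We set $h=\tau/L$.

\subsection{Cycles}\label{sec:cycles}
Consider first one server for which new jobs are always available. Its operation is divided into \emph{cycles}, with time measured from the start of the cycle.
\begin{itemize}
\item At time $0$ the server is empty and receives $m$ jobs. A phase $U$ is drawn uniformly from $\{h,2h,\dots,Lh\}$.
\item The server is probed at the times $h,2h,\dots,L^2h=L\tau$, and afterwards at the times $L\tau+U+j\tau$ for $j=0,1,\dots$
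\item If a probe finds the server empty, the cycle ends. Otherwise the queue is refilled to length $m$, except that no more than $M$ jobs are supplied in one cycle.
\end{itemize}
Let $T$ be the length of a cycle, $J$ its number of jobs, $I$ its idle time and $K$ its number of probes. Let $W_n$ be the total size of the next $n$ jobs of the server, counted from the start of the cycle. Whether job $n$ belongs to the cycle is determined by $U$ and the earlier jobs. Successive cycles are therefore i.i.d., and Wald's identity applies to $T=W_J+I$. We have
\begin{equation}\label{eq:basic}
m\le J\le M,\qquad I\le\tau,\qquad E[T]=E[J]+E[I],\qquad K\le L^2+T/\tau .
\end{equation}

In the system with $N$ servers, jobs are not available on demand. Following \cite{vdb21}, we call a server \emph{open} while its cycle calls for jobs that it has not yet received, and \emph{closed} otherwise. An arriving job is sent to an open server chosen uniformly at random, and is rejected if there is none. The clock of a cycle runs only while the server is closed. All decisions in the cycle are based on the \emph{virtual queue}, which is the queue that the server would have if it worked only while closed.

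The real server does not pause, so it completes every job no later than the virtual one. Its queue length is thus at most $m$. Moreover, a probe reveals the sizes of all jobs that have really completed, and these include all jobs that have virtually completed. The answer therefore determines the virtual queue length, so we have defined a probing policy. In practice the server can keep track of the virtual queue and answer with one integer in $\{0,\dots,m\}$.

\subsection{Stationary distribution}
The cycles of a server depend only on its own job sizes and phases. The other servers merely affect how long its clock is stopped. The system is thus a closed network of the type studied in \cite{bcmp,kelly}, with the open servers at a processor sharing station and the closed servers at an infinite server station.

\begin{proposition}\label{prop:erlang}
Let $\rho=\lambda E[T]/E[J]$. The burst policy has throughput $\theta=\lambda(1-B)$ and probe rate $\theta E[K]/E[J]$, where
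\begin{equation}\label{eq:erlang}
B=\frac{(\rho N)^N/N!}{\sum_{j=0}^N(\rho N)^j/j!}.
\end{equation}
\end{proposition}
\begin{proof}
Encode a cycle as a finite word, with a letter $\mathsf a$ for each job received and a letter $\mathsf t$ for each $h$ units of time, in their order of occurrence. There are countably many words, and we keep those with positive probability. A \emph{position} $x$ is a word together with one of its letters, and $\nu(x)$ denotes the probability of that word. A server moves through the letters of its word and then draws a new word. If $\Pi$ is the corresponding transition matrix on positions, then $\nu\Pi=\nu$. The $\mathsf a$-positions have total $\nu$-mass $E[J]$ and the $\mathsf t$-positions have total mass $E[T]/h$.

The positions $x_1,\dots,x_N$, together with the elapsed times in $[0,h)$ of the servers at $\mathsf t$-positions, form a Markov process. Let $n$ be the number of open servers, that is, of servers at $\mathsf a$-positions. We claim that the density
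\begin{equation}\label{eq:product}
\pi=C\,\frac{n!}{(\lambda N)^n}\prod_{i=1}^N\nu(x_i)
\end{equation}
is stationary, where $C$ is a normalizing constant. As it does not depend on the elapsed times, it suffices to check that each server enters and leaves each position with the same probability flux, for any fixed state of the other servers.

Suppose that $k$ of the servers other than $i$ are open, and put $C'=Ck!(\lambda N)^{-k}\prod_{j\ne i}\nu(x_j)$. If $x$ is a $\mathsf t$-position, server $i$ leaves it with a flux equal to the density at elapsed time $h$, which is $C'\nu(x)$. If $x$ is an $\mathsf a$-position, the density is $C'\nu(x)(k+1)/(\lambda N)$ and the server leaves at rate $\lambda N/(k+1)$, so the flux is again $C'\nu(x)$. The flux into $x$ is therefore $C'\sum_{x'}\nu(x')\Pi(x',x)=C'\nu(x)$, which proves the claim.

Consider the states in which every server is at the first letter of a word. Each has positive stationary mass, and the system starts in one of them. Each is also reached from any state with positive probability, since the next arrivals may be exactly those needed to finish the current words. Hence $\pi$ is the unique stationary law, and time averages from our initial state converge almost surely to their $\pi$-means.

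By \eqref{eq:product}, the probability that $j$ servers are closed is proportional to
\[
\binom Nj(N-j)!\left(\frac{E[J]}{\lambda N}\right)^{N-j}E[T]^j,
\]
and thus to $(\rho N)^j/j!$. Poisson arrivals see time averages, so a fraction $B$ of them is rejected. By the law of large numbers, the number of probes per admitted job tends to $E[K]/E[J]$ at every server. These limits also hold in expectation, as there are at most $NH/h$ probes in $[0,H]$ and the admissions are bounded by the arrivals. Finally, the numbers of admissions and completions differ by at most $mN$.
\end{proof}

\begin{corollary}\label{cor:adm}
If $E[I]\le(1-\lambda)E[J]$, the probe rate of the burst policy is at most $1/\tau+L^2/E[J]$. Moreover, $B$ is bounded by a quantity which depends only on $\lambda$ and $N$ and decays exponentially in $N$.
\end{corollary}
\begin{proof}
By \eqref{eq:basic} we have $\rho\le\rho_0=\lambda(2-\lambda)<1$ and $\lambda E[K]/E[J]\le\lambda L^2/E[J]+\rho/\tau$. Keeping only the term $j=N-k$ of the sum in \eqref{eq:erlang}, with $k=\lfloor(1-\rho_0)N/2\rfloor$, gives $B\le(2\rho_0/(1+\rho_0))^k$.
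\end{proof}

\subsection{Performance bounds}
It remains to study one cycle. Let $n(t)=\max\{n\ge0:W_n\le t\}$ and define the nondecreasing function
\[
g(t)=W_{\min(n(t)+m,\,M)} .
\]
If $t=0$, or if a probe at time $t$ does not end the cycle, the refilled server has work until time $g(t)>t$. The next probe, at time $t'$, ends the cycle exactly when $t'\ge g(t)$. In that case $I=t'-g(t)$ and $J=\min(n(t)+m,M)$. We call a cycle \emph{slow} if $T>L\tau$, and denote the probability of this event by $\sigma$.

\begin{lemma}\label{lem:idle}
For every job size distribution, $E[I]\le h+\sigma\tau/2$.
\end{lemma}
\begin{proof}
We condition on all job sizes. They determine whether the cycle is slow, while $U$ remains uniform. If the cycle is not slow, then $I\le h$.

Suppose that it is slow, so that $g(L\tau)>L\tau$. Let $G$ be the set of multiples of $h$ that exceed $(L-1)\tau$, and define
\[
\iota(t)=t+\tau-g(\max(t,L\tau)).
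\]
The points $s_j=L\tau+U+(j-1)\tau$, for $j\ge0$, run through one of the $L$ residue classes of $G$ modulo $\tau$, chosen uniformly. The cycle ends at time $s_j+\tau$ for the first $j$ with $\iota(s_j)\ge0$, and then $I=\iota(s_j)$.

Fix $k\in\{1,\dots,L\}$ and let $t^*$ be the first point of $G$ with $\iota(t^*)\ge kh$. It exists because $g$ is bounded. From $\iota(t^*)<t^*-(L-1)\tau$ we see that $t^*-h,\dots,t^*-kh$ all lie in $G$. As $g$ is nondecreasing, we have $\iota(t-h)\ge\iota(t)-h$, so $\iota$ is nonnegative at these $k$ points. They belong to $k$ different residue classes. If one of these classes is chosen, then $I=\iota(s_j)$ for some $s_j<t^*$, which means that $I<kh$.

Thus $I\ge kh$ has conditional probability at most $1-k/L$. The conditional mean of $I$ is therefore at most $h\sum_{k=0}^{L-1}(1-k/L)=(\tau+h)/2$.
\end{proof}

\begin{lemma}\label{lem:count}
For every job size distribution,
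\begin{align}
\frac1{E[J]}&\le F_{m-1}(\tau)+\frac1M,\label{eq:count1}\\
\frac{\sigma}{E[J]}&\le\kappa(m)+\frac{5\log L}{Lm}+\frac1M.\label{eq:count2}
\end{align}
\end{lemma}
\begin{proof}
Both bounds are trivial for $m=1$, so let $m\ge2$. The cycles of a server cut its i.i.d.\ sequence of jobs into consecutive blocks. By the \emph{frequency} of an object we mean its almost sure long-run number per job. All cycles together have frequency $1/E[J]$, the slow cycles have frequency $\sigma/E[J]$, and the cycles with $J=M$ have frequency at most $1/M$. By the ergodic theorem, a pattern in a fixed number of consecutive jobs has a frequency equal to its probability.

Take a cycle with $J<M$. Let $t$ be the time of its last probe before $T$, or $t=0$ if there is none. Then $J=n(t)+m$. Job $n(t)+1$ completes after time $t$, and job $J$ completes by time $t+\tau$. The last $m-1$ jobs of the cycle, which we call its \emph{tail}, therefore have a total size of at most $\tau$. Different cycles have different tails, which proves \eqref{eq:count1}.

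For \eqref{eq:count2}, call a job \emph{large} if its size exceeds $\tau$, and let $p=P[Z>\tau]$. A tail contains no large job. If a cycle with $J<M$ contains a large job, its last large job is thus followed by $m-1$ jobs which are not large. Such cycles have frequency at most $p(1-p)^{m-1}\le\kappa(m)$.

It remains to bound the frequency $x/m$ of the slow cycles with $J<M$ and without large jobs. Let $Y=\min(Z/\tau,1)$. The work in each of these cycles exceeds $L\tau$, so the values of $Y$ in it sum to more than $L$. Hence $E[Y]\ge Lx/m$. Let $b=\lfloor m/2\rfloor\ge m/3$. Each tail contains $m-b\ge m/2$ runs of $b$ consecutive jobs, all with a total size of at most $\tau$. Hence $x/2\le F_b(\tau)$. Using Markov's inequality and $e^{-y}\le1-(1-1/e)y$ for $y\in[0,1]$, we find
\[
\frac x2\le F_b(\tau)\le e\,E[e^{-Y}]^b\le e\cdot e^{-(1-1/e)\,b\,E[Y]}\le e\cdot e^{-Lx/5}.
\]
If $x>5\log(L)/L$, this gives $x<2e/L$. That is a contradiction, because $2e<5\log3$ and $L\ge3$. So $x\le5\log(L)/L$, and adding the three frequencies yields \eqref{eq:count2}.
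\end{proof}

\begin{theorem}\label{th:upper}
Let $m\ge1$ and $L\ge3$ be integers, and consider the burst policy with $M=Lm$ and
\[
\frac1\tau=\frac{1}{2(1-\lambda)}\left(\kappa(m)+\frac{5\log L+3}{Lm}\right).
\]
For every job size distribution with mean one, no queue length exceeds $m$ and the rejected fraction is exponentially small in $N$, uniformly in the distribution. For every $N$ the probe rate is at most
\begin{equation}\label{eq:deltaup}
\frac{\kappa(m)}{2(1-\lambda)}\left(1+\frac{e(5\log L+3)}{L}+2eL^2(1-\lambda)\right).
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:idle}, \eqref{eq:count2} and $J\ge m$ give
\[
\frac{E[I]}{E[J]}\le\frac{\tau}{Lm}+\frac\tau2\left(\kappa(m)+\frac{5\log L+1}{Lm}\right)=1-\lambda .
\]
Corollary \ref{cor:adm} therefore applies and bounds the probe rate by $1/\tau+L^2/m$. This is at most \eqref{eq:deltaup}, since $1/m\le e\kappa(m)$.
\end{proof}

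\section{Critically loaded system}\label{sec:critical}

\subsection{Arbitrary job sizes}
\begin{theorem}\label{th:all}
Let $\cZ\supseteq\cH$ be a class of job size distributions with mean one. Let $\delta_m^*$ be the infimum of the probe rates $\delta$ for which $m^*(\cZ)\le m$. As $\lambda\to1^-$ we have, uniformly in $m\ge1$,
\begin{equation}\label{eq:deltastar}
\delta_m^*=\frac{\kappa(m)}{2(1-\lambda)}\left(1+O\left((1-\lambda)^{1/3}\log\frac1{1-\lambda}\right)\right).
\end{equation}
For fixed $\delta>0$,
\begin{equation}\label{eq:2e}
\lim_{\lambda\to1^-}(1-\lambda)R^*(\cZ)=\lim_{\lambda\to1^-}(1-\lambda)m^*(\cZ)=\frac1{2e\delta}.
\end{equation}
\end{theorem}
\begin{proof}
If $m^*(\cZ)\le m$, then $R^*(\cH)\le m$ by \eqref{eq:Rm}. From \eqref{eq:deltalow} and $1/m\le e\kappa(m)$ we obtain
\[
\delta_m^*\ge\frac{\kappa(m)}{2(1-\lambda)}\left(\lambda^2-4e(1-\lambda)\right).
\]
Theorem \ref{th:upper} with $L=\lceil(1-\lambda)^{-1/3}\rceil$ gives the upper bound in \eqref{eq:deltastar}.

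Now fix $\delta$ and $\eta>0$, and let $m=\lceil(1+\eta)/(2e(1-\lambda)\delta)\rceil$. As $m\kappa(m)\to1/e$, \eqref{eq:deltastar} shows that $\delta_m^*\to\delta/(1+\eta)<\delta$. Hence $m^*(\cZ)\le m$ for $\lambda$ close to one. Together with \eqref{eq:Rm} and \eqref{eq:Rlow}, this proves \eqref{eq:2e}.
\end{proof}

\subsection{Bounded variability and fixed PH job sizes}
For smaller classes, the answer is governed by the probability $F_k(x)$ that many jobs fit in a short time. We first prove this in both directions.

\begin{proposition}\label{prop:up}
If $F_{m-1}(2/\delta)\le\delta(1-\lambda)/36$ for all $Z\in\cZ$, then $m^*(\cZ)\le m$.
\end{proposition}
\begin{proof}
Use the burst policy with $\tau=2/\delta$, $L=3$ and $M\ge\max(m,36/(\delta(1-\lambda)))$. By \eqref{eq:count1} we have $1/E[J]\le\delta(1-\lambda)/18$. As $I\le\tau$, Corollary \ref{cor:adm} applies, and the probe rate is at most $\delta/2+9\delta/18=\delta$.
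\end{proof}

For a PH distribution with representation $(\alpha,S)$, let $\phi(x)$ be the smallest entry of $\mathbf 1-e^{Sx}\mathbf 1$. It is positive for $x>0$. Whatever its age, a job in service completes within time $x$ with probability at least $\phi(x)$.

\begin{proposition}\label{prop:low}
Let $Z$ be PH distributed with $R^*(Z)\le r<\infty$. Let $0<\eta<1/2$, $x=\eta/(2\delta+2)$ and $k=\lceil r/(1-2\eta)\rceil$. Then $1-\lambda\ge\eta\,\phi(x)F_k(x)$.
\end{proposition}
\begin{proof}
Take a policy with probe rate at most $\delta$, and fix a server and a time $t$. Let $\mathcal G$ be generated by the arrivals, the seed, the jobs of the other servers and the completion times of this server up to $t$. Let $V_t$ be the event that the server is neither probed nor assigned a job during $(t,t+2x]$. Until it probes this server after time $t$, the dispatcher knows nothing outside $\mathcal G$. Hence both $V_t$ and $Q(t)$ are $\mathcal G$-measurable.

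Given $\mathcal G$, the unfinished jobs of this server have independent sizes. The job in service is conditioned only to exceed its age, and the pending jobs are distributed as $Z$. Therefore
\[
P[Q(t+2x)=0]\ge\phi(x)F_k(x)\left(1-\frac{E[Q(t)]}{k}-P[V_t^c]\right).
\]
We average over the servers and over $t\in[0,H]$, and let $H\to\infty$. Each probe or assignment rules out $V_t$ for a set of times $t$ of length at most $2x$. Using Lemma \ref{lem:work} for the left-hand side, we obtain
\[
1-\theta\ge\phi(x)F_k(x)\left(1-E[Q]/k-2x(\delta+1)\right).
\]
Now pass to the limit along policies with $\theta\to\lambda$ and $\limsup E[Q]\le r$. The last factor is then at least $1-(1-2\eta)-\eta=\eta$.
\end{proof}

The distribution function of a PH distribution without an atom at zero is analytic on $[0,\infty)$ and vanishes at $0$. Thus $P[Z\le t]\sim ct^d$ as $t\to0^+$, for some $c>0$ and some integer $d\ge1$. For example, $d=1$ for hyperexponential and $d=\ell$ for Erlang-$\ell$ job sizes.

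\begin{theorem}\label{th:classes}
Fix $\delta>0$, write $\Lambda=\log(1/(1-\lambda))$ and let $\lambda\to1^-$.
\begin{enumerate}
\item Let $v>0$, and let $\cZ$ consist of all distributions, or of all PH distributions, with mean one and an SCV of at most $v$. Then $R^*(\cZ)\sim m^*(\cZ)\sim\Lambda/\log(1+1/v)$.
\item Let $\cZ$ consist of a single PH distribution with mean one and $d$ as above. Then $R^*(\cZ)\sim m^*(\cZ)\sim\Lambda/(d\log\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:Rm} it suffices to bound $m^*$ from above and $R^*$ from below.

(1) For $0<a<1$ and $Z\in\cZ$, the Paley--Zygmund inequality gives $P[Z>a]\ge(1-a)^2/(1+v)$. Hence, for $s>0$,
\[
E[e^{-sZ}]\le1-\frac{(1-a)^2}{1+v}+e^{-sa}.
\]
Given $y\in(v/(1+v),1)$, we can choose $a$ small and $s$ large such that the right-hand side is at most $y$. Then $F_k(2/\delta)\le e^{2s/\delta}y^k$ for all $Z\in\cZ$. Proposition \ref{prop:up} gives $m^*(\cZ)\le\Lambda/\log(1/y)+O(1)$, and we let $y$ decrease to $v/(1+v)$.

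For the lower bound, take $p\in(1/(1+v),1)$ and an integer $\ell\ge1$ with $(1+1/\ell)/p<1+v$. Let a job be Erlang-$\ell$ with mean $(1-f)/p$ with probability $p$, and exponential with mean $f/(1-p)$ otherwise. As $f\to0^+$, the second moment tends to $(1+1/\ell)/p$, so this distribution lies in $\cZ$ for small $f$. Take $\eta$, $x$ and $k$ as in Proposition \ref{prop:low} with $r=R^*(\cZ)$, and note that they do not depend on $f$. As $f\to0^+$, $\phi(x)$ tends to a constant $\phi_0>0$ which does not depend on $\lambda$, and $\liminf F_k(x)\ge(1-p)^k$. Therefore $1-\lambda\ge\eta\phi_0(1-p)^k$, which yields
\[
R^*(\cZ)\ge\frac{(1-2\eta)\Lambda}{\log(1/(1-p))}-O(1).
\]
The claim follows by letting $\eta$ decrease to $0$ and $p$ to $1/(1+v)$.

(2) From $P[Z\le t]=O(t^d)$ we get $E[e^{-sZ}]=O(s^{-d})$ as $s\to\infty$. For fixed $x>0$ we have
\[
P[Z\le x/k]^k\le F_k(x)\le e^k\,E[e^{-kZ/x}]^k,
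\]
and thus $\log F_k(x)=-dk\log k+O(k)$. For any $\eta>0$, the condition of Proposition \ref{prop:up} then holds with $m=\lceil(1+\eta)\Lambda/(d\log\Lambda)\rceil$ when $\lambda$ is close to one.

Conversely, Proposition \ref{prop:low} gives $dk\log k+O(k)\ge\Lambda$ for $k=\lceil R^*(\cZ)/(1-2\eta)\rceil$. Hence $k\ge(1-o(1))\Lambda/(d\log\Lambda)$, and we let $\eta$ decrease to $0$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
We determined how short the queues of FCFS servers can be kept in heavy traffic when the dispatcher obtains all its information by probing. The bound of \cite{hkv} for arbitrary PH job sizes has the right order for the best probing policy, and its constant can be reduced by exactly $2e$. For each class of job sizes considered, the optimal mean response time and the optimal queue limit are asymptotically equal. To first order, the worst case is therefore improved neither by knowing the distribution nor by dropping the queue limit.

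Our bounds match only as $\lambda$ tends to one, and the exact trade-off at a fixed load remains open. The burst policy uses virtual queue lengths and rejects an exponentially small fraction of the jobs. We have not shown that the same constants can be attained with actual queue lengths only, or that the same mean response time can be attained without any rejections. It would also be interesting to know how quickly the lower bound disappears when the servers may initiate a small share of the messages.

\end{document}
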